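\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\def\A{\mathcal{A}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\vphi{\varphi}

\title{\LARGE\bf The Rank Condition Implies Global Controllability With Any Drift for a H\"older-Dense Set of Control Fields on Closed Manifolds of Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns affine systems with drifts and unbounded controls. On every closed connected manifold of dimension at least three, we construct a set of control vector fields for which the Lie algebra rank condition alone implies exact global controllability in any prescribed time, whatever the smooth drift. The set is open in the $C^1$ topology and dense in the $C^\alpha$ topology for every $\alpha<1$. For analytic systems with such a control field, the condition is necessary and sufficient. The statement fails on surfaces, and it fails with $C^1$ density. For these single-input systems, the worst-case $L^1$ cost of steering within time $T$ has exact order $\log(1/T)$. We also give polynomial control fields with the same controllability property on $\R^n$, $n\geqslant2$.
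\end{abstract}

\section{Introduction}\label{S1}

Consider the affine control system
\begin{align}\label{sys}
\dot x=f(x)+\sum_{i=1}^m u^i(t)g_i(x)
\end{align}
on a connected $n$-dimensional manifold $M$. The vector fields are smooth, and the controls are integrable with no prescribed bound. Let $\A(p,T)$ be the set of points reachable from $p$ at time $T$. The system is globally controllable if $\bigcup_{T\geqslant0}\A(p,T)=M$ for all $p$. When $f=0$, the Chow--Rashevskii theorem derives this from the rank condition
\begin{enumerate}
\item[\bf (A1)] $\Lie\{f,g_1,\dots,g_m\}|_x=T_xM$, $\forall x\in M$.
\end{enumerate}
With a drift, {\bf (A1)} is still necessary for analytic systems \cite{sj}, but it is no longer sufficient.

Much of the literature restores sufficiency by restricting the drift. One may assume that it is recurrent \cite{lo74,bo,ks}, or that certain brackets containing it can be compensated \cite{ag,bp}. Some restriction is unavoidable if a finite test is wanted, since global controllability of polynomial systems has been announced to be undecidable (see the introduction of \cite{sll}).

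Ji, Zhang and Cheng \cite{jzc}, following \cite{hu,su}, start instead from the foliation generated by the control fields. In codimension one, a separating leaf which the drift crosses in only one direction obstructs controllability. In higher codimension they conjecture that bracket generation by a distribution supporting the drift is enough for controllability. That conjecture is false as stated (Remark \ref{r.jzc}), but it raises a natural question. \emph{For which control fields does bracket generation imply global controllability for every drift?} A field with a dense orbit has this property, by the argument of \cite[Proposition 2.2]{jzc}. However, no such field is uniformly close to a field with a proper trapping region.

In this article we show that the property is both robust and abundant once the orbits of the control field have codimension at least two. If $M$ is closed and $n\geqslant3$, there is a set $\U$ of smooth fields, $C^1$-open and $C^\alpha$-dense for all $\alpha<1$, such that
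$$g_1\in\U\ \text{ and {\bf (A1)}}\ \Longrightarrow\ \A(p,T)=M,\quad\forall p,\ \forall T>0$$
(Theorem \ref{t.main}). The set $\U$ is chosen before the drift, and $m=1$ is allowed. Neither $n\geqslant3$ nor $\alpha<1$ can be relaxed. For $m=1$, steering between arbitrary points within time $T$ then costs $\|u\|_{L^1}\asymp\log(1/T)$ in the worst case (Theorem \ref{t.cost}). For comparison, a chain of $n$ integrators needs $T^{1-n}$ to connect points of the unit ball.

The proof has two parts. Section \ref{S2} shows that spiralling of the control field around one orbit cancels the transverse effect of any drift to every finite order. Non-real eigenvalues were used to reverse directions on Lie groups by Jurdjevic and Kupka \cite{jk}, and our order-by-order cancellation is modelled on Sussmann's symmetrization \cite{su87}. Gradient-like flows were used to spread local controllability in \cite{ls,ae}. Section \ref{S3} creates enough spiral orbits by a small perturbation. Inserting a fine gradient-like pattern is the idea behind the $C^0$-density theorems of Smale, Shub, Zeeman and de Oliveira \cite{sh72,ol}. We arrange expansion of volume in place of global hyperbolicity, which lets us keep the derivative of the perturbation bounded. Section \ref{S4} treats motion planning.

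\section{Necessary and Sufficient Conditions for Controllability: Spiral Orbits}\label{S2}

From now on $g:=g_1$, and $\vphi_t$ is its flow. Put $X_0:=f$ and $X_i:=f+g_i$. These fields generate the Lie algebra in {\bf (A1)}, and their flows are written $e^{tX_i}$. Balls $B(x,r)$ refer to a chart or to a fixed Riemannian metric. The letters $c,C$ denote positive constants that may change from line to line.

An \emph{impulsive trajectory} is a finite concatenation of arcs $e^{\tau X_i}$, $\tau\geqslant0$, and jumps $\vphi_\sigma$, $\sigma\in\R$. Its duration is $\sum\tau$ and its cost is $\sum\tau+\sum|\sigma|$. A jump is the limit, as $\varepsilon\to0$, of the motion under $u^1=\sigma/\varepsilon$ for time $\varepsilon$. Hence the endpoint of an impulsive trajectory is a limit of endpoints of true trajectories, with converging durations and with $\|u\|_{L^1}$ at most the cost.

We first need a quantitative form of Krener's theorem \cite{kr}.

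\begin{lemma}\label{l.ball}
Assume {\bf (A1)} and let $p\in M$. There are a map
$$E(x,t)=e^{t_\ell X_{i_\ell}}\cdots e^{t_1X_{i_1}}(x),$$
an integer $k\geqslant1$ and a vector $a\in[1,2]^\ell$ such that, for all small $s>0$, the set $E(x,[0,3s]^\ell)$ contains
\begin{enumerate}
\item a ball of radius $cs^{2k}$, for all $x$ in a fixed neighbourhood of $p$;
\item the ball $B(E(p,sa),cs^{2k})$, if $|x-p|\leqslant s^{2k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to the invertible factor $D_xE$, the $j$-th column of $D_tE(p,t)$ has the Taylor series
$$e^{t_1\ad X_{i_1}}\cdots e^{t_{j-1}\ad X_{i_{j-1}}}X_{i_j}\big|_p .$$
Choose $\ell$ and the indices so that these columns have the largest possible rank over the fraction field of formal power series.

Suppose this rank is less than $n$. Then a nonzero covector $\lambda(t)$ with power series entries annihilates the columns. By maximality, it also annihilates all columns obtained by appending further indices and variables. Take the coefficient of the product of the new variables occurring in such a column. This gives
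$$\lambda(t)\cdot e^{t_1\ad X_{i_1}}\cdots e^{t_\ell\ad X_{i_\ell}}Y\big|_p=0$$
for every iterated bracket $Y$ of the $X_i$. By {\bf (A1)}, $n$ of these vectors are independent at $t=0$. So $\lambda=0$, a contradiction.

Thus some $n\times n$ minor $J(x,t)$ of $D_tE$ has, at $(p,0)$, a nonzero Taylor coefficient in $t$ of order at most $k$, for some $k\geqslant1$. This coefficient stays away from zero for $x$ near $p$. Taylor's formula and the equivalence of norms on polynomials of degree $k$ give a point $t^0\in[s,2s]^\ell$ with $|J(x,t^0)|\geqslant cs^k$. For generic $a$ and $|x-p|\leqslant s^{2k+1}$ we may take $t^0=sa$.

The corresponding square matrix has least singular value at least $cs^k$, and $E$ has bounded second derivatives. By the inverse function theorem, the image of a ball of radius $cs^k\leqslant s$ about $t^0$ contains $B(E(x,t^0),cs^{2k})$. Both claims follow.
\end{proof}

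\begin{definition}\label{d.spiral}
A hyperbolic zero or closed orbit $\gamma$ of $g$ is \emph{spiral} if, for one of the fields $\pm g$, all its stable eigenvalues are non-real and it has at most one unstable eigenvalue, counted with multiplicity. For a closed orbit we mean the eigenvalues of the Poincar\'e map. With this sign, $W(\gamma)$ denotes the stable manifold and $L(\gamma)$ the local unstable manifold. If there is no unstable eigenvalue, then $L(\gamma)=\gamma$.
\end{definition}

The next lemma is the key local step.

\begin{lemma}\label{l.spiral}
Assume {\bf (A1)}. Let $\gamma$ be spiral and $p\in\gamma$. There is an integer $N$, and for small $s>0$ there are points $y_s\in L(\gamma)$ tending to $p$, with the following property. Every point of $B(p,s^N)$ is joined to every point of $B(y_s,s^N)$ by an impulsive trajectory of duration at most $Cs$ and cost at most $C$.
\end{lemma}

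\begin{proof}
Let $\phi=\vphi_\theta$, where $\theta$ is the period of $\gamma$, or a small positive number if $\gamma$ is a zero. Choose coordinates $(y,z)$ centred at $p$ in which the smooth manifold $L(\gamma)$ is $\{z=0\}$. Then
$$\phi(y,z)=\big(h(y)+O(z),\,A(y,z)z\big).$$
The eigenvalues of $Dh(0)$ are real, and those of $A(0,0)$ are not.

Call a \emph{word} a family $w_s$ which is a finite composition of maps $\phi^je^{bsX_i}\phi^{-j}$ with fixed $b\geqslant0$. A word is smooth in $(s,x)$ near $(0,p)$, and $w_0$ is the identity. For $s>0$ it is realized by impulsive trajectories of duration $O(s)$ and cost $O(1)$.

Take $k$ from Lemma \ref{l.ball} and put $N=2k+1$. Let $Z_w(s,y)$ be the Taylor series of the $z$-component of $w_s(y,0)$. For $1\leqslant r<N$, say that $w$ has \emph{order $r$ and symbol $b$} if
$$Z_w\equiv s^rb(y)\quad\text{modulo the ideal }(s^{r+1})+(s,y)^N.$$
Here $b$ lies in the finite-dimensional space $\mathcal P_r$ of vector-valued jets in $y$ of degree less than $N-r$. Every word has order $1$. Words of order $r$ obey three rules.

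(i) Replacing $s$ by $\beta s$, $\beta\geqslant0$, multiplies the symbol by $\beta^r$.

(ii) Symbols add under composition. Indeed, the $z$-component of $w'_s(y,z)$ is $Z_{w'}(s,y)+(I+O(s))z$. Composing with $w_s$ substitutes $y+O(s)$ for $y$ and $Z_w$ for $z$.

(iii) If $w_s$ has symbol $b$, then $\phi w_s\phi^{-1}$ has symbol
$$(\Theta b)(y)=A(h^{-1}y,0)\,b(h^{-1}y).$$

The operator $\Theta$ on $\mathcal P_r$ is block triangular with respect to the degree. Each of its eigenvalues is an eigenvalue of $A(0,0)$ times a product of eigenvalues of $Dh(0)^{-1}$, so none is real. The positive powers of a non-real number $\lambda$ lie in no closed half-plane bounded by a line through $0$. Hence $-1$ is a nonnegative combination of them. Multiplying the resulting polynomials over all eigenvalues of $\Theta$, with multiplicity, and using the Cayley--Hamilton theorem, we obtain
$$I+\beta_1\Theta+\dots+\beta_q\Theta^q=0,\qquad\beta_j\geqslant0 .$$
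Now follow a word $w_s$ of order $r$ by the words $\phi^jw_{\beta_j^{1/r}s}\phi^{-j}$, $j=1,\dots,q$. By (i)--(iii), the result has symbol zero. So its order has increased by one, and it still begins with $w_s$.

Start with $w_s=E(\cdot,sa)$ and do this for $r=1,\dots,N-1$. We get a word $v_s$ such that $v_sw_s(p)$ lies within $O(s^N)$ of a point $y_s\in L(\gamma)$. By Lemma \ref{l.ball}, from any point of $B(p,s^N)$ we can reach all of $B(w_s(p),cs^{2k})$. Since $v_s$ tends to the identity in $C^1$, the image of this ball contains $B(v_sw_s(p),cs^{2k}/2)$. For small $s$, the latter contains $B(y_s,s^N)$.
\end{proof}

Our global assumption involves only the field $g$:
\begin{enumerate}
\item[\bf (A2)] There are spiral orbits $\gamma_a$ and nonempty open sets $U_a$ such that $W(\gamma_a)\cap U_a$ is dense in $U_a$, the union of the $U_a$ is dense in $M$, and any two of them are joined by a finite chain of these sets in which consecutive members meet.
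\end{enumerate}

\begin{theorem}\label{t.crit}
Let $g$ satisfy {\bf (A2)}. If the system (\ref{sys}) satisfies {\bf (A1)}, then $\A(p,T)=M$ for all $p\in M$ and $T>0$. If the system is analytic, {\bf (A1)} is necessary and sufficient for global controllability.
\end{theorem}

\begin{proof}
Let $O,O'$ be open sets that both meet $U_a$. Then both meet $W(\gamma_a)$. By the inclination lemma \cite{pm}, the $g$-orbits through each of them accumulate on all of $L(\gamma_a)$. Thus one jump leads from a point of $O$ into the first ball of Lemma \ref{l.spiral}, and another leads from a point of the second ball into $O'$. So impulsive trajectories of arbitrarily small duration go from $O$ to $O'$.

Let $p,q\in M$ and $\varepsilon>0$. Apply Lemma \ref{l.ball} to the system and to its time reversal. We get a ball $B_0$ reachable from $p$, and a ball $B_1$ from whose points $q$ is reachable, both in time less than $\varepsilon$. Choose a chain $U_{a_0},\dots,U_{a_l}$ whose first member meets $B_0$ and whose last meets $B_1$.

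By the first paragraph we can pass from $B_0$ to a point of $U_{a_0}\cap U_{a_1}$. By Lemma \ref{l.ball} we then reach an open subset of this intersection. Continuing along the chain, we arrive in $B_1$ with total duration less than $2\varepsilon$. Since $B_1$ is open, a true trajectory does the same. Hence $q$ is reachable from $p$ in time less than $3\varepsilon$.

It remains to prescribe the time. Let $\mathcal L_0$ be the ideal generated by the $g_i$ in the Lie algebra of {\bf (A1)}. Suppose that it has full rank nowhere. Then it is the kernel of a smooth one-form $\omega$ with $\omega(f)=1$. As $g$, $[g,f]$ and $[g,\mathcal L_0]$ lie in $\mathcal L_0$, the form $\omega$ annihilates $g$ and is invariant under $\vphi_t$. This contradicts the hyperbolicity of $\gamma_a$.

So $\mathcal L_0$ has full rank near some point $x_*$, where the fields $\partial_t+X_i$ satisfy the rank condition on $\R\times M$. By Lemma \ref{l.ball}, some point $x'$ is reachable from $x_*$ at every time in an interval $(\tau_1,\tau_2)\subset(0,T/2)$. Steer $p$ to $x_*$ and $x'$ to $q$ in total time less than $T/2$. There is also a loop at $p$ of positive duration less than $\tau_2-\tau_1$. Repeating it a suitable number of times leaves a time in $(\tau_1,\tau_2)$ for the passage from $x_*$ to $x'$. Thus $q\in\A(p,T)$.

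Necessity in the analytic case is proved in \cite{sj}.
\end{proof}

\begin{example}\label{e.poly}
On $\R^n$ with $n$ even, {\bf (A2)} holds for $g(x)=Bx$ whenever $B$ is Hurwitz with no real eigenvalue.

For odd $n\geqslant3$, write $x=(w,\xi,\zeta)\in\C\times\R\times\C^{(n-3)/2}$ and $\rho=|w|^2-1$, and put
$$g=\Big(\big(i-\rho+\tfrac{\xi}{8}\big)w,\ -2|w|^2\xi-\tfrac{\rho}{4},\ \big(-1+\tfrac i4\big)\zeta\Big).$$
The function $V=\rho-\log(1+\rho)+\xi^2/2+|\zeta|^2$ is proper on $\{w\neq0\}$, and its derivative along $g$ is $-2\rho^2-2|w|^2\xi^2-2|\zeta|^2$. So this dense set is the basin of the closed orbit $\{V=0\}$. The multipliers of that orbit are $\pm ie^{-4\pi}$ and, if $n>3$, $\pm ie^{-2\pi}$. Hence {\bf (A2)} holds. This field has no zeros and its orbits are embedded curves, as in the regular setting of \cite{jzc}.

In both cases, for every analytic $f$, the system $\dot x=f+ug$ is globally controllable if and only if it satisfies {\bf (A1)}.
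\end{example}

\begin{remark}\label{r.jzc}
A node cannot replace the spiral. The fields $g=(-x_1,-2x_2)$ and $f=(1,1)$ satisfy {\bf (A1)}, but no trajectory leaves $\{x_1\geqslant0\}$.

Bracket generation by a supporting distribution in the sense of \cite{jzc} is not sufficient either. For $\dot x=u$, $\dot y=(\cos x,\sin x,2)$, the contact form $dy_3+\cos y_3\,dy_1+\sin y_3\,dy_2$ is positive on the drift. Its kernel in the $y$-space is therefore a supporting distribution whose brackets generate the drift. Yet $y_3$ always increases.
\end{remark}

\section{Conditions for Controllability: Closed Manifolds of Dimension $n\geqslant3$}\label{S3}

In this section $M$ is closed and $d:=n-1\geqslant2$, except in Proposition \ref{p.sharp}. An orientation-preserving Poincar\'e map in odd dimension always has a real eigenvalue. Attracting closed orbits therefore do not suffice for {\bf (A2)}, and we allow other attractors.

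\begin{definition}\label{d.model}
Let $D$ be a closed $d$-dimensional disc. An embedding $P:D\to\Int D$ is a \emph{model map} if the following hold.
\begin{enumerate}
\item Its nonwandering set consists of one transitive hyperbolic attractor $\Lambda$ and finitely many hyperbolic periodic orbits that are not attracting, with no cycles.
\item $\Lambda$ contains a periodic point $p$ with at most one unstable eigenvalue and with only non-real stable eigenvalues.
\end{enumerate}
\end{definition}

By Smale's $\Omega$-stability theorem, a hyperbolic nonwandering set with dense periodic points and no cycles admits a filtration and persists under $C^1$-small perturbations \cite{sh87}. So model maps form a $C^1$-open set.

We also use the disc theorem \cite{hi}: two embeddings $D\to\Int D$ with the same orientation differ by the end map of a compactly supported isotopy of $\Int D$.

\begin{lemma}\label{l.model}
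For every $d\geqslant2$, there are model maps of both orientations.
\end{lemma}

\begin{proof}
For even $d$, a suitable linear contraction is an orientation-preserving model map.

For odd $d$, take Plykin's diffeomorphism of $S^2$. Its nonwandering set consists of a mixing one-dimensional hyperbolic attractor and finitely many repelling periodic points \cite{pl}. Pass to an iterate that preserves orientation, fixes the repelling points, and fixes a point $p$ of the attractor with stable eigenvalue $\lambda\in(0,1)$. Remove a small disc about one repelling point. Take the product with $\lambda\,\mathrm{Id}$ on a $(d-2)$-disc, and round the corners. The remaining repelling points become saddles. At $p$, the derivative on the stable space is $\lambda\,\mathrm{Id}$, and this space has even dimension $d-1$. A $C^1$-small rotation near $p$ makes all stable eigenvalues non-real.

To reverse orientation, start with $(y_1,y')\mapsto(-h(y_1),y'/2)$. Here $h$ is odd and increasing, with a repelling fixed point at $0$ and two attracting ones. This map has a saddle and an attracting orbit of period two, whose return map preserves orientation. Use the disc theorem to replace that return map, on a small disc, by a model map already constructed.
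\end{proof}

\begin{lemma}\label{l.fast}
For a model map, the stable manifold of the orbit of $p$ is dense in $D$. Moreover, for $x\in D$, $y\in W^u_{\rm loc}(p)$ and $0<r<1/2$, there is $j\leqslant C\log(1/r)$ such that $P^j(B(x,r))$ meets $B(y,r)$.
\end{lemma}

\begin{proof}
After applying $P$ once, we may ignore $\partial D$. An iterate of order $\log(1/r)$ maps a ball of radius $r/2$ onto a set containing a ball of radius $r^C$ about the image of its centre. We may therefore argue in finitely many stages.

Take a filtration $D_0\subset\dots\subset D_l=D$ with $P(D_i)\subset\Int D_i$. Here $D_0$ is a small neighbourhood of $\Lambda$, and each $D_i\setminus D_{i-1}$ isolates one of the other periodic orbits. A point that stays in $D_i\setminus D_{i-1}$ for $j$ steps lies, after a bounded number of them, within $Ce^{-cj}$ of the local stable manifold of that orbit. This manifold has positive codimension, so such points fill a volume $O(e^{-cj})$. Hence every ball of radius $r$ in $D_i$ has a point entering $D_{i-1}$ within $C\log(1/r)$ steps. This reduces both claims to balls close to $\Lambda$.

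If $\Lambda$ is an attracting periodic orbit, both claims follow from exponential convergence. Otherwise there is an invariant, uniformly expanded unstable cone field near $\Lambda$. An arc of length $r$ tangent to it reaches a fixed small length within $C\log(1/r)$ steps. The stable manifold of the orbit of $p$ is dense in $\Lambda$. By compactness, a compact part of it is crossed transversally, away from the endpoints, by every such arc close enough to $\Lambda$. This proves the first claim.

A bounded number of further steps gives an arc crossing $W^s_{\rm loc}(p)$ with definite size and angle. After $j$ more periods, $j$ large, it contains a graph over $W^u_{\rm loc}(p)$ of height $O(e^{-cj})$. This proves the second claim.
\end{proof}

Call a family of perturbations \emph{small} if it tends to zero in $C^0$ and is bounded in $C^1$. By interpolation, it tends to zero in $C^\alpha$ for all $\alpha<1$. The basic example lives in a flow box where $g=\partial_t$. If a compactly supported field $Y_t(y)$ generates a diffeomorphism $\psi$, then adding
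\begin{align}\label{scale}
\delta\,Y_t(y/\delta),\qquad\delta\to0,
\end{align}
to $g$ is a small perturbation. It changes the transit map of the box to $y\mapsto\delta\psi(y/\delta)$.

We say that a flow \emph{expands volume} on a compact invariant set $K$ if $|\det D\vphi_{t_0}|>2$ on $K$ for some $t_0>0$. By compactness and the chain rule, it suffices that $|\det D\vphi_t(x)|\to\infty$ as $t\to+\infty$ for each $x\in K$.

\begin{proposition}\label{p.dense}
Let $\alpha<1$. Every smooth field $g$ on $M$ is a $C^\alpha$ limit of smooth fields having a finite family $\Gamma$ of hyperbolic attracting or repelling closed orbits such that:
\begin{enumerate}
\item the flow expands volume on the complement $K$ of the basins of the attracting members of $\Gamma$;
\item the graph on $\Gamma$ that joins a repelling orbit to an attracting one when their basins meet is connected.
\end{enumerate}
\end{proposition}

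\begin{proof}
\emph{Step 1. Zeros.} After a $C^1$-small perturbation, $g$ has finitely many zeros, and near each it equals $Ax$ in a chart, with $A$ invertible.

In the unit ball of $\R^n$, take a thin solid torus about a circle. Put on it an inward field for which the circle is a hyperbolic attracting closed orbit. Attach a thin handle, either along an arc or along the disc spanning the circle. On the handle take a standard saddle whose unstable manifold is the arc or disc, with normal contraction so weak that the divergence at the saddle is positive. We obtain a compact trapping region with one zero, in which every orbit tends to the circle or to the saddle.

The two kinds of handle give saddles of opposite index. Choose the one whose index is $\operatorname{sign}\det A$. The complement of the region in the ball is connected, since $n\geqslant3$, and the degrees on its inner and outer boundaries agree. By Hopf's extension theorem \cite{hi}, the field extends without new zeros to a field $Z$ equal to $Ax$ outside the ball. Replacing $Ax$ by $\delta Z(x/\delta)$ is a small perturbation.

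Make this change at each zero and fix the result, still called $g$. Let $\N$ be the union of the trapping regions.

\emph{Step 2. Flow boxes.} There are finitely many disjoint flow boxes $V_i=[0,\theta]\times[-2,2]^d$ in $M\setminus\N$, and a time $t_*$, such that every orbit segment of duration $t_*$ outside $\Int\N$ crosses a \emph{core} $[0,\theta]\times(-1,1)^d$.

To see this, cover $\vphi_{-1}(M\setminus\Int\N)$ by finitely many short flow boxes outside $\N$ and treat them in turn. Each orbit segment of the current box meets the transversals already chosen in finitely many points. It therefore has a small product neighbourhood, over some subinterval, that misses them. Take a finite cover of the cross-section by the cores of these neighbourhoods, and place the new transversals at distinct times. At the end, thicken all transversals slightly.

Fix a smooth $\chi:\R^d\to[0,1]$, supported in $(-2,2)^d$ and equal to $1$ on $[-\frac32,\frac32]^d$. We will choose constants $\varepsilon,\rho,\eta,\kappa,\delta$ in this order, with $1/\delta$ an integer.

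\emph{Step 3. Connecting segments.} Divide the cross-section of each $V_i$ into cubes $Q$ of side $\delta$. Call the sets $[0,\theta]\times\partial Q$ \emph{walls}. For each $Q$ choose two orbit segments of $g$. The \emph{outgoing} one starts in the exit face $\{\theta\}\times Q$ and ends when it next meets a box or $\N$. The \emph{incoming} one ends in the entry face $\{0\}\times Q$ and starts at the preceding box. Both have duration at most $t_*$.

These segments can be chosen at distance at least $\varepsilon\delta$ from each other and from all walls, with $\varepsilon>0$ independent of $\delta$. Indeed, the candidates for one segment fill a tube of width $O(\delta)$. It comes within $\delta$ of only a bounded number of walls and of other such tubes. Walls and segments are unions of orbit arcs, so each excludes a proportion $O(\varepsilon)$ of the candidates. For small $\varepsilon$ we can thus choose the segments one at a time.

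Rescale every cube to $[0,1]^d$. Each face now contains a bounded number of endpoints, uniformly separated from each other and from the boundary. Along a segment joining two faces, the transit map and its inverse are defined on balls of uniform radius, and their derivatives are bounded by a constant $C_1$. Similarly, if a segment ends in $\N$, a ball of uniform radius about its start flows directly into $\N$.

\emph{Step 4. The perturbation.} Choose disjoint closed intervals $I_S<I_R$ in $(0,1)$ and a smooth $1$-periodic function $w$ with the following properties. It has exactly two zeros per period, both simple: an attracting one in $\Int I_S$ and a repelling one in $\Int I_R$. Moreover $w'\geqslant-1$ everywhere, and $w'\geqslant d$ outside $I_S+\Z$. A smoothed sawtooth will do if $I_S$ is long enough. Put
$$Y(y)=(w(y_1),\dots,w(y_d)),\quad S=I_S^d,\quad R=I_R^d .$$
Then
\begin{align}\label{div}
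\dv Y\geqslant1\quad\text{outside }S+\Z^d.
\end{align}
For $\tau\geqslant0$, the map $e^{\tau Y}$ sends $S$ into itself and $e^{-\tau Y}$ sends $R$ into itself. On these sets, their derivatives are bounded by a constant $C_2$ independent of $\tau$.

For small $\rho$, and $\eta\ll\rho$, choose diffeomorphisms $F_Q$ and $F'_Q$ of each rescaled cube as follows.
\begin{itemize}
\item $F_Q$ translates into $\Int S$ the $\rho$-balls about the ends of all outgoing segments arriving at $Q$. On $R$, its inverse is a homothety of ratio $\eta$ onto a cube centred at the end of the incoming segment of $Q$.
\item On $S$, the map $F'_Q$ is a homothety of ratio $\eta$ onto a cube centred at the start of the outgoing segment of $Q$. Its inverse translates into $\Int R$ the $\rho$-balls about the starts of all incoming segments leaving $Q$.
\end{itemize}
Since $d\geqslant2$, these motions of disjoint convex sets are realized by isotopies compactly supported in the open cube. The configurations of endpoints range over a compact set, and an isotopy for one configuration adapts to nearby ones. So the generating fields have $C^1$ bounds independent of $Q$ and $\delta$.

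Divide each box into three consecutive parts. Realize the maps $F_Q$ in the first part and the maps $F'_Q$ in the third, as in (\ref{scale}). In the middle part realize the time-one map $H$ of the field
$$\kappa\,\chi(y)\,\delta\,Y(y/\delta).$$
For fixed $\kappa$ and $\delta\to0$, the whole perturbation is small. In the rescaled coordinates of any cube, $H$ differs by $o(1)$ in $C^1$ from $e^{\tau Y}$ for some $\tau\in[0,\kappa]$. It moves points forward along orbits of $Y$, so $H(S)\subset S$ and $H^{-1}(R)\subset R$.

Let $S_Q$ be the copy of $S$ just after the middle part, and $R_Q$ the copy of $R$ just before it. The new flow carries $S_Q$ either into $\N$ or into the interior of some $S_{Q'}$. In the second case the derivative is at most $2C_1C_2\eta$, which we take to be less than $1$.

There are finitely many cubes. So each $S_Q$ either ends up in one component of $\N$, or lies in the basin of a hyperbolic attracting closed orbit. Let $\gamma^+(Q)$ be that orbit, or the closed orbit in that component of $\N$. In both cases its basin is dense in $S_Q$. In the same way, $R_Q$ lies in the basin of a hyperbolic repelling closed orbit $\gamma^-(Q)$. Let $\Gamma$ consist of the $\gamma^\pm(Q)$ and the closed orbits in $\N$.

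\emph{Step 5. Volume.} Let $x\in K$. If its forward orbit enters $\N$, it tends to a saddle of positive divergence, and the Jacobian tends to infinity.

Otherwise the orbit meets neither $\N$ nor any $S_Q$, so it avoids the copies of $S$ throughout the middle parts. By (\ref{div}), the field added in a middle part contributes at least $-O(\kappa\delta)$ to the integral of the divergence. It contributes at least $\kappa-O(\kappa\delta)$ during a complete crossing inside $\{\chi=1\}$. The remaining terms of the divergence are bounded below by a constant $-C_3$ independent of $\kappa$ and $\delta$.

The new field is $C^0$-close to $g$. By Step 2, such a complete crossing therefore occurs in every time interval of length $t_*+2$. Choose $\kappa>C_3(t_*+2)+2$, and then $\delta$ small. The Jacobian again tends to infinity, which proves 1).

\emph{Step 6. Connectedness.} Take $\kappa$ also so large that $e^{\kappa Y}(\Int R)$ meets $\Int S+\nu$ for every $\nu\in\{0,1\}^d$. Where $\chi=1$, the orbit $\gamma^-(Q)$ is then adjacent to each $\gamma^+(Q+\delta\nu)$. Hence the orbits $\gamma^\pm(Q)$, for all cubes of $V_i$ meeting $[-\frac54,\frac54]^d$, lie in one component $\Gamma_i$ of the graph.

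Suppose that a $g$-orbit goes from the core of $V_i$ to the core of $V_j$. For small $\delta$, the new orbit from a nearby $S_Q$ also reaches the core of $V_j$, and it passes there through some $S_{Q'}$. Thus $\gamma^+(Q)=\gamma^+(Q')$ and $\Gamma_i=\Gamma_j$. Likewise, if a $g$-orbit goes from the core of $V_i$ into a component of $\N$, the closed orbit of that component belongs to $\Gamma_i$.

The unions of the $g$-orbits through the cores, and through the components of $\Int\N$, form a finite open cover of the connected manifold $M$. So all these components of the graph coincide. Finally, every member of $\Gamma$ outside $\N$ crosses some box near its core, through an $S_Q$ or an $R_Q$. It therefore belongs to the same component. This proves 2).
\end{proof}

Let $\U$ be the set of smooth fields $g$ admitting finitely many disjoint transversal closed discs $D_a$ such that:
\begin{enumerate}
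\item[\bf (U1)] for each $a$, the first return map of $g$ or of $-g$ to $D_a$ is a model map;
\item[\bf (U2)] the flow expands volume on the set $K'$ of points whose orbit meets no $D_a$;
\item[\bf (U3)] the graph joining $a$ to $b$ when some orbit meets both $D_a$ and $D_b$ is connected.
\end{enumerate}
By {\bf (U1)}, an orbit that meets $D_a$ also meets $\Int D_a$. The union $U_a$ of these orbits is therefore open, and $K'$ is compact. We can now state the main theorem.

\begin{theorem}\label{t.main}
Let $M$ be a closed connected manifold of dimension $n\geqslant3$. In the space of smooth vector fields, $\U$ is open for the $C^1$ topology and dense for the $C^\alpha$ topology, for every $0\leqslant\alpha<1$.

If $g_1\in\U$, then for all $m\geqslant1$ and all smooth $f,g_2,\dots,g_m$ satisfying {\bf (A1)},
$$\A(p,T)=M,\qquad\forall p\in M,\ \forall T>0 .$$
For analytic systems with $g_1\in\U$, {\bf (A1)} is necessary and sufficient for global controllability.
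\end{theorem}

\begin{proof}
Conditions {\bf (U1)} and {\bf (U3)} are $C^1$-open. For {\bf (U2)}, choose an open neighbourhood $V$ of $K'$ on whose closure $|\det D\vphi_{t_0}|>2$. By compactness, there is $t_1$ such that the orbit of each point outside $V$ meets some $\Int D_a$ at a time $|t|<t_1$. Both facts persist under $C^1$-small perturbations. So $\U$ is open.

For density, start with a field given by Proposition \ref{p.dense}. At an attracting orbit of $\Gamma$, let $A$ be the linearized Poincar\'e map, and let $D$ be an ellipsoid with $A(D)\subset\Int D$. By Lemma \ref{l.model} and the disc theorem, $\psi\circ A$ is a model map for the end map $\psi$ of some compactly supported isotopy of $\Int D$. Insert $\psi$ at scale $\delta$ by (\ref{scale}), just before the transversal disc $D_a=\delta D$. The rescaled return map tends to $\psi\circ A$ in $C^1$, so it is a model map for small $\delta$. Treat the repelling orbits in the same way, using $-g$.

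This small perturbation gives {\bf (U1)}. It changes only orbits that meet the discs. An old orbit from a repelling member of $\Gamma$ to an attracting one contains an unchanged segment between the two perturbed regions, which gives {\bf (U3)}. Also $K'\subset K$, and the flow near $K'$ is unchanged, which gives {\bf (U2)}.

Finally, let $g\in\U$. If the orbit of $x$ meets no disc for $|t|\leqslant t_1+jt_0$, then $|\det D\vphi_{jt_0}(x)|\geqslant2^j$. As $M$ has finite volume,
\begin{align}\label{tail}
\operatorname{vol}\{x:\vphi_{[-t,t]}(x)\text{ meets no }D_a\}\leqslant Ce^{-ct}.
\end{align}
In particular $\bigcup U_a$ is dense. The periodic point of the model map on $D_a$ gives a spiral closed orbit $\gamma_a$, and $W(\gamma_a)$ is dense in $U_a$ by Lemma \ref{l.fast}. Together with {\bf (U3)}, this is {\bf (A2)}. Theorem \ref{t.crit} completes the proof.
\end{proof}

By Lobry's theorem \cite{lo72}, the pairs $(f,g)$ satisfying {\bf (A1)} are $C^\infty$-dense. So every single-input system on $M$ can be made controllable in all times by a $C^\infty$-small change of $f$ and a $C^\alpha$-small change of $g$. The restrictions on $\alpha$ and $n$ are both needed.

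\begin{proposition}\label{p.sharp}
Let $M$ be closed, with $n\geqslant2$. Let $\U'$ be any $C^1$-open set of fields $g$ for which {\bf (A1)} implies global controllability of $\dot x=f+ug$ for every $f$. Then $\U'$ is not $C^1$-dense. If $n=2$, it is not even $C^0$-dense.
\end{proposition}

\begin{proof}
By Lobry's theorem, it suffices to find a nonempty open set of uncontrollable pairs in the topology concerned.

In polar coordinates of a chart, let $g=(1-r)\partial_r$ and $f=\partial_r$ near $r=1$. The unit sphere is normally hyperbolic for $g$. So every $C^1$-close field has a $C^1$-close invariant sphere \cite{fe}. Every drift close to $f$ crosses this sphere outwards, and no trajectory can enter it.

For $n=2$, take $g=\partial_\theta+(1-r)\partial_r$ and $f=\partial_r$ on the annulus $\frac12\leqslant r\leqslant\frac32$. By the Poincar\'e--Bendixson theorem, every smooth field $C^0$-close to $g$ has a closed orbit in the annulus. This orbit separates $M$, and every drift close to $f$ crosses it in one direction.
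\end{proof}

\section{Motion Planning in Small Time}\label{S4}

The argument above is also a steering procedure, and its cost has the optimal order. Define
$$\mathcal J(T):=\sup_{p,q\in M}\ \inf_u\|u\|_{L^1},$$
where the infimum is over the controls steering $p$ to $q$ in time at most $T$.

\begin{theorem}\label{t.cost}
Let $M$ be closed and connected with $n\geqslant3$. Let $m=1$ and $g\in\U$, and assume {\bf (A1)}. There are $c,C>0$, depending on $f$ and $g$, such that for all small $T$,
$$c\log(1/T)\leqslant\mathcal J(T)\leqslant C\log(1/T).$$
\end{theorem}

\begin{proof}
Let $p_a\in D_a$ be the periodic point of the model map. Choose $N$ so large that Lemma \ref{l.spiral} holds at every $p_a$. By compactness, we may also require that Lemma \ref{l.ball} gives balls of radius $r:=s^N$ at all points of $M$, in both time directions.

Say that $B(x,r)$ is \emph{attached} to $a$ if the orbit of some point of $B(x,r/2)$ meets $D_a$ at a time $|t|\leqslant C\log(1/r)$. By (\ref{tail}), every ball of radius $r$ is attached to some $a$, if $C$ is large. The image of an attached ball at that time contains a ball of radius $r^{C}$ about a point of $D_a$. By Lemma \ref{l.fast}, for any $y\in L(\gamma_a)$ near $p_a$, a jump of size $O(\log(1/r))$ then carries some point of $B(x,r)$ into $B(y,r)$.

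Combine two such jumps with Lemma \ref{l.spiral}. Any two balls attached to the same $a$ are thus joined by an impulsive trajectory of duration $O(s)$ and cost $O(\log(1/s))$. For each edge $ab$ of the graph in {\bf (U3)}, fix an open ball $O_{ab}$ whose orbits meet both discs within a bounded time. Given $p$ and $q$, proceed as follows.
\begin{enumerate}
\item By Lemma \ref{l.ball}, find a ball $B_0$ reachable from $p$ and a ball $B_1$ from whose points $q$ is reachable. Both have radius $r$ and need time $O(s)$.
\item Choose a simple path in the graph from an index to which $B_0$ is attached to one to which $B_1$ is attached.
\item For each edge $ab$ of the path, pass from the current ball to a point within $r$ of the centre of $O_{ab}$. Then use Lemma \ref{l.ball} to obtain a reachable ball of radius $r$ in $O_{ab}$. It is attached to $b$.
\item Pass to $B_1$, replace the jumps by short pulses so that the endpoint stays in $B_1$, and steer to $q$.
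\end{enumerate}
The path has bounded length, so the time is $O(s)$ and the cost is $O(\log(1/s))$. Taking $s=cT$ gives the upper bound.

For the lower bound, suppose $\|u\|_{L^1}\leqslant J$. Put $\sigma(t)=\int_0^tu$ and $y(t)=\vphi_{-\sigma(t)}(x(t))$. Then $\dot y=D\vphi_{-\sigma}f(x)$, so $|\dot y|\leqslant Ce^{CJ}$. For $t\leqslant T$, the point $x(t)$ therefore lies within $CTe^{2CJ}$ of the arc $\vphi_{[-J,J]}(p)$. If $J=c\log(1/T)$ with $c$ small, this distance is at most $\sqrt T$. The points so reached fill a volume $O((1+J)T^{(n-1)/2})$, which tends to zero. Hence some $q$ is not reached.
\end{proof}

\section{Conclusion}

On closed connected manifolds of dimension at least three, the Chow--Rashevskii theorem remains true with an arbitrary smooth drift for a $C^1$-open, H\"older-dense set of control fields, provided the controls are unbounded. One input then gives exact controllability in every positive time, and steering within time $T$ has a cost of order $\log(1/T)$.

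The mechanism is that orbits of codimension at least two can spiral, so that the shifts of the drift cancel to every finite order. Separating invariant hypersurfaces prevent the same density statement on surfaces and in the $C^1$ topology. On noncompact manifolds, Theorem \ref{t.crit} and Example \ref{e.poly} apply, but we have proved no density result. A full characterization of the control fields for which the rank condition suffices for every drift remains open.

\end{document}
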